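# A Quadratically Convergent Initial-Value Adjusting Method and the Optimal Cost of Analytic Problems of the Least Squares Type

Claude

*Autonomous unpublished manuscript*

## Introduction

We study the fitting of a solution of
$$\frac{dx}{dt}=X(t,x),\qquad a<t<b,\quad x\in\mathbf R^n,$$
to data given at points $a=t_1<\dots<t_N=b$. The unknown is an initial value $\eta^*$ at which
$$J=\frac12\sum_{j=1}^N\|L_jx(t_j)-d_j\|^2$$
has a local minimum. Only values of $X$ are available.

For this problem Banks and Groome [1] analysed quasilinearization, Urabe [11] Newton's method, and Fujii [4] approximation by Chebyshev series. Mitsui [7] introduced the *initial-value adjusting method*, which integrates from $n+1$ neighbouring initial values in each iteration. His main result asserts that, for a small perturbation parameter $\varepsilon$, the iteration converges locally and linearly to a point within $O(\varepsilon)$ of $\eta^*$. The method is a difference form of the Gauss–Newton method, which in general requires a small residual [3, Chapter 10]. This hypothesis is missing in [7], and we show in §5 that the assertion fails without it. Letting $\varepsilon$ tend to zero removes the bias, but in general gives quadratic convergence only for zero residual (Brown and Dennis [2]).

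We compare methods by the number of evaluations of $X$, in exact arithmetic. Let $X$ be analytic, let the minimal residual be $O(2^{-r})$ with $r\ge1$, and let $\ell\ge2r$ binary digits of $\eta^*$ be wanted. With spectral integration, a direct count gives $O(n\ell\cdot\ell/r)$ evaluations for the Gauss–Newton method, when it converges, and $O(n\ell\cdot n)$ for Newton's method with differenced second derivatives. Keeping a coarse Hessian for several steps lowers the latter to $O(n\ell\sqrt n)$. Complexity bounds are known for boundary value problems of finite smoothness (Kacewicz [5]) and for multilevel optimization (Weissmann, Wilson and Zech [12]; Paing and Jacot [8]). There the cost is a power of the reciprocal error, so these results do not settle the analytic case.

We prove three theorems about a minimal point at which the Hessian of $J$ is positive definite.

1. If $X$ has three bounded continuous derivatives in $x$, a modified adjusting method converges locally and R-quadratically to $\eta^*$ itself, for a residual of any size.
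2. If $X$ is analytic and bounded near the solution, the method obtains $\ell$ digits with
$$O\bigl(n\ell\,\log(2+\min\{n,\ell/r\})\bigr)$$
evaluations. Thus the factors $\ell/r$, $n$ and $\sqrt n$ above are replaced by a logarithm.
3. For $n\ge2$ and $\ell\ge\max\{2r,\ell_0\}$, where $\ell_0$ is a constant, this count is optimal in the worst case up to a constant factor, even among randomized methods.

The recursion in our algorithm is the binary cascade of Kiełbasiński [6], with the accuracy of integration in place of the word length. The lower bound uses Gaussian measures, as is usual in information-based complexity [10], and sums over scales in the spirit of the information transfer argument of Pătraşcu and Demaine [9]. We describe the algorithm in §1, prove the three theorems in §§2–4, and end with the example.

## §1. The Cascade Adjusting Algorithm

Vector norms are Euclidean, linear and multilinear maps carry the induced norms, and logarithms are to base 2. Put $I=[a,b]$, and let $\|\cdot\|_C$ be the maximum norm on $I$. Let $\mathscr F\eta$ be the solution with initial value $\eta$, and let $\Phi$ be the matrizant of its variational equation. Write $Lx=(L_jx(t_j))_j$, $d=(d_j)_j$, and
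$$w(\eta)=L\mathscr F\eta-d,\qquad G(\eta)=L\Phi .$$
Then $J=\frac12\|w\|^2$ has the gradient $g={}^tGw$. Its Hessian is denoted by $H$. Put $x^*=\mathscr F\eta^*$.

**Assumption 1.** In the tube $t\in I$, $\|x-x^*(t)\|<\gamma_0$, the function $X$ and its derivatives in $x$ up to order three are continuous and bounded by $K$. Moreover $\|L\|\le K$.

**Assumption 2.** We have $g(\eta^*)=0$ and $\|w(\eta^*)\|\le K2^{-r}$ with $r\ge1$. The eigenvalues of $H(\eta^*)$ are at least $2\mu$, where $0<\mu\le1$.

The choice $r=1$ with a suitable $K$ admits any residual. The condition on $H$ takes the place of the rank condition on $G$ in [7]. In §§1–3, constants depend only on $b-a,\gamma_0,K,\mu$, and not on $n,N,r,\ell$. These four bounds and $r$ are supposed known.

By Gronwall's inequality there are constants $\Delta_0\le1\le M$ with the following properties for $\|\eta-\eta^*\|\le3\Delta_0$. The solution satisfies $\|\mathscr F\eta-x^*\|_C\le\gamma_0/4$. The Hessian has Lipschitz constant $M$ and eigenvalues in $[\mu,M]$. Finally,
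$$\|w\|\le M,\qquad\|G\|\le M,\qquad\|H-{}^tGG\|\le M\|w\|.\tag{1.1}$$

For $0<\delta\le1$, a *$\delta$-sweep* at $\eta$ is a computation of a matrix $S$ and a vector $\tilde w$ with
$$\|S-G(\eta)\|\le\delta,\qquad\|\tilde w-w(\eta)\|\le\delta .$$
The adjusting matrix of [7], with columns $\{w(\eta+\varepsilon e_i)-w(\eta)\}/\varepsilon$, provides one if $\varepsilon$ is small and the integration is accurate enough. A $\delta$-sweep gives
$$\|{}^tS\tilde w-g\|\le3M\delta,\qquad\|{}^tSS-{}^tGG\|\le3M\delta.\tag{1.2}$$

For $\|\eta-\eta^*\|\le\Delta_0$ we can also compute a vector $[Hu]_\delta$ such that
$$\|[Hu]_\delta-H(\eta)u\|\le\delta\|u\|.\tag{1.3}$$
For a unit vector $u$, take the quotient $\{g(\eta+hu)-g(\eta)\}/h$ with $h=\Delta_0\delta/M$, computing both gradients within $h\delta/4$. Other vectors are treated by scaling. This requires two sweeps of accuracy $\text{const.}\,\delta^2$.

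Put
$$\kappa=\frac{\mu}{3M},\qquad\Delta=\min\Bigl\{\Delta_0,\frac{\mu\kappa}{12M^2}\Bigr\},\qquad\omega_j=2^{-2^j},\qquad\theta_j=\kappa\omega_j .$$
In the following steps $H$ means $H(\eta_k)$, and $\mathscr C_j$ is a procedure which approximates $H^{-1}$.

*Step 0.* Choose $\eta_0$ and put $k=0$.

*Step 1.* Carry out a $(\kappa\Delta\omega_k^2/3)$-sweep at $\eta_k$. Call the results $S_k$ and $w_k$.

*Step 2.* Among the following procedures with level $j\in\{0,\dots,k\}$, select one of the highest level. Call this level $j_0$.

(a) If $4KM2^{-r}\le\mu\theta_j$, let $\mathscr C_jv=({}^tS_kS_k)^{-1}v$.

(b) If $j=k-\lceil\log n\rceil$, let $\mathscr C_jv=\tilde H^{-1}v$. Here $\tilde H$ is formed once in this iteration, with columns $[He_i]_\delta$, $\delta=\mu\theta_j/(2\sqrt n)$.

(c) If $j=0$, let $\mathscr C_0v=u_{i_0}$, where
$$u_0=0,\qquad u_{i+1}=u_i+(v-[Hu_i]_\delta)/M,\qquad\delta=\mu^2\theta_0/(4M),$$
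and $i_0$ is the least integer with $(1-\mu/(2M))^{i_0}\le\mu\theta_0/(2M)$.

*Step 3.* For $j_0\le j<k$ define recursively
$$\mathscr C_{j+1}v=u+\mathscr C_j(v-[Hu]_\delta),\qquad u=\mathscr C_jv,\quad\delta=\mu\theta_j^2/2.\tag{1.4}$$

*Step 4.* Put $\eta_{k+1}=\eta_k-\mathscr C_k({}^tS_kw_k)$, increase $k$ by one, and go to Step 1.

*Computational Remarks.* When (a) is selected with $j_0=k$, Step 4 is the adjustment of [7]. The cascade (1.4) is needed only after the error bound has reached the size of the residual. It uses many inaccurate sweeps and few accurate ones.

## §2. Convergence of the Cascade Process

Assumptions 1 and 2 are in force in this section.

**Lemma 1.** *If $\|\eta_k-\eta^*\|\le2\Delta\omega_k$, then the procedures are well defined and*
$$\|v-H\mathscr C_jv\|\le\theta_j\|v\|\qquad(j_0\le j\le k).\tag{2.1}$$

*Proof.* Let first $j=j_0$. A matrix within $\mu\theta_j/2$ of $H$ has an inverse of norm at most $2/\mu$, and this inverse satisfies (2.1). This settles case (b). It also settles case (a), because (1.1) and (1.2) give
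$$\|{}^tS_kS_k-H\|\le M\kappa\Delta\omega_k^2+M(K2^{-r}+2M\Delta\omega_k)\le3M^2\Delta\omega_k+\frac{\mu\theta_j}4\le\frac{\mu\theta_j}2 .$$

In case (c) put $u=H^{-1}v$. Since $\delta\le\mu/2$,
$$\|u_{i+1}-u\|\le\Bigl(1-\frac{\mu}{2M}\Bigr)\|u_i-u\|+\frac\delta M\|u\|.$$
Hence $\|u_{i_0}-u\|\le(\mu\theta_0/(2M)+2\delta/\mu)\|u\|\le\theta_0\|v\|/M$, which gives (2.1).

Now assume (2.1) at level $j$. In (1.4) we have $\|u\|\le2\|v\|/\mu$. Thus $v'=v-[Hu]_\delta$ differs from $v-Hu$ by at most $\theta_j^2\|v\|$, and $\|v'\|\le2\theta_j\|v\|$. Therefore
$$\|v-H\mathscr C_{j+1}v\|\le\theta_j^2\|v\|+\theta_j\|v'\|\le3\theta_j^2\|v\|\le\theta_{j+1}\|v\|.\qquad\square$$

**Theorem 1.** *Under Assumptions 1 and 2, if $\|\eta_0-\eta^*\|\le\Delta$, then*
$$\|\eta_k-\eta^*\|\le2\Delta\cdot2^{-2^k}\qquad(k=0,1,2,\dots).$$

*Proof.* Assume the estimate for $k$, and put $v={}^tS_kw_k$, $g=g(\eta_k)$. We have
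$$H(\eta_{k+1}-\eta^*)=\{H(\eta_k-\eta^*)-g\}+(g-v)+(v-H\mathscr C_kv).$$
Here $\|g\|\le2M\Delta\omega_k$ and $\|g-v\|\le M\kappa\Delta\omega_k^2$. Taylor's formula and Lemma 1 yield
$$\mu\|\eta_{k+1}-\eta^*\|\le2M\Delta^2\omega_k^2+2\|g-v\|+\theta_k\|g\|\le6M\kappa\Delta\omega_k^2=2\mu\Delta\omega_{k+1}.\qquad\square$$

## §3. Cost for Analytic Equations

**Assumption 3.** The function $X$ is holomorphic and bounded by $K$ on the set of $(t,x)\in\mathbf C\times\mathbf C^n$ such that $|t-s|<\gamma_0$ and $\|x-x^*(s)\|<\gamma_0$ for some $s\in I$.

We realize the sweeps by quasilinearization with Gauss collocation. Only real arguments are used.

**Lemma 2.** *Under Assumptions 1–3, a $\delta$-sweep at a point with $\|\eta-\eta^*\|\le2\Delta_0$ can be carried out with at most $Cn\log(2/\delta)$ evaluations of $X$.*

*Proof.* By Cauchy's existence theorem and estimates, $x=\mathscr F\eta$ and $\Phi$ extend to discs of a constant radius $\gamma_1$ about the points of $I$. Their derivatives $\dot x$ and $\dot\Phi$ are bounded there by a constant.

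Divide $I$ into a constant number of intervals of length $h\le\min\{\gamma_1/2,\,1/(2K+2)\}$. Let $\mathscr I_m$ denote piecewise interpolation at the $m$ Gauss points of each interval, and call the nodes $s_i$. The remainder formula, applied to scalar functionals, gives
$$\|\dot x-\mathscr I_m\dot x\|_C+\|\dot\Phi-\mathscr I_m\dot\Phi\|_C\le C2^{-m}.\tag{3.1}$$

Gauss quadrature is exact for $\|\mathscr I_m[v_i]\|^2$ and has positive weights. So the integral of $\|\mathscr I_m[v_i]\|$ over one interval is at most $h\max\|v_i\|$. Consequently, if $\|A_i\|\le K+1$, the linear equation
$$u(t)=\xi+\int_a^t\mathscr I_m[A_iu(s_i)+c_i]\,ds\tag{3.2}$$
is a contraction with constant $1/2$ on each successive interval. It has a unique solution. A function which satisfies (3.2) up to a defect differs from this solution by at most a constant times the maximum of the defect.

Suppose that $\tilde x$ is known with $\|\tilde x-x\|_C\le\gamma$, where $\gamma$ is below a small constant. Put $m=\lceil2\log(1/\gamma)\rceil$, $\varepsilon=\gamma/\sqrt n$ and $x_i=\tilde x(s_i)$. Let $A_i$ have the columns
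$$\{X(s_i,x_i+\varepsilon e_j)-X(s_i,x_i)\}/\varepsilon,$$
and let $c_i=X(s_i,x_i)-A_ix_i$. This takes $O(nm)$ evaluations, and
$$\|A_i-X_x(s_i,x(s_i))\|\le2K\gamma,\qquad\|A_ix(s_i)+c_i-\dot x(s_i)\|\le K\gamma^2 .$$
By (3.1), the solution of (3.2) with $\xi=\eta$ satisfies $\|u-x\|_C\le C\gamma^2\le\gamma^{3/2}$. Likewise the solution $U(t)\xi$ of (3.2) with all $c_i$ replaced by zero satisfies $\|U\xi-\Phi\xi\|_C\le C\gamma\|\xi\|$. Thus $S=LU$ and $\tilde w=Lu-d$ have errors at most $C\gamma$.

Euler's method with a constant number of steps supplies the first $\tilde x$. Repeat the construction with $(u,\gamma^{3/2})$ in place of $(\tilde x,\gamma)$ until the errors are at most $\delta$. The degrees $m$ grow geometrically, and the last is $O(\log(2/\delta))$. $\square$

**Theorem 2.** *Under Assumptions 1–3, let $\|\eta_0-\eta^*\|\le\Delta$ and $\ell\ge1$. With the sweeps of Lemma 2, the algorithm finds $\eta^*$ within $2^{-\ell}$ using at most*
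$$Cn\ell\,\log(2+\min\{n,\ell/r\})$$
*evaluations of $X$, where $C$ depends only on $b-a,\gamma_0,K,\mu$.*

*Proof.* By Theorem 1, only the iterations with $2^k<\ell$ are needed. In iteration $k$, Step 1 costs $O(n2^k)$. For $j_0\le j<k$, the product in (1.4) is formed $2^{k-1-j}$ times, at a cost $O(n2^j)$ each.

Procedure (a) needs no evaluations. Procedure (c) is called $2^k$ times at a cost $O(n)$ each. Procedure (b) costs $O(n^2(2^{j_0}+\log n))$, and in this case $n2^{j_0}\le2^k$ and $\log n\le k-j_0$. In every case the iteration costs
$$O\bigl(n2^k(1+k-j_0)\bigr).$$

By (b) and (c), $k-j_0\le\lceil\log n\rceil$. The condition in (a) holds whenever $2^j\le r-C$. Together with (c), this gives $j_0\ge\min\{k,\log r-C'\}$. Hence $1+k-j_0=O(\log(2+\min\{n,\ell/r\}))$. Summation over $k$ completes the proof. $\square$

## §4. A Lower Bound for Arbitrary Methods

A *method with budget $T$* knows $L$, $d$, $r$ and a point $\eta_0$ with $\|\eta_0-\eta^*\|\le\Delta$. It evaluates $X$ at no more than $T$ real points and returns a vector. The points and the output may depend in any measurable way on earlier values and on random choices. We may suppose that exactly $T$ evaluations are made. In this section $\Delta$ is any fixed positive number, and constants depend at most on $\Delta$.

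We use two families of problems. Let $I=[0,1]$, $N=2$, $\nu=n-1$, $\rho=2^{-r}$ and $x=(y,z)\in\mathbf R^\nu\times\mathbf R$. Let $L_1$ be the identity, $L_2x=(0,z)$ and $d_2=(0,-2\rho)$. For an analytic function $A(t)$ of period 1, whose values for real $t$ are real symmetric $\nu\times\nu$ matrices, put
$$\bar A=\int_0^1A\,dt,\qquad\|A\|_*=\sup_{|\operatorname{Im}t|\le1/20}\|A(t)\|.$$
The families are
$$\text{(I)}\quad X=(0,\,{}^te_1A(t)y),\quad d_1=0;\qquad\qquad\text{(II)}\quad X=(0,\,\tfrac12\rho\,{}^tyA(t)y),\quad d_1=(e_1,0).$$
In both we take $\eta_0=d_1-(0,\rho)$. Elimination of $z$ reduces $g=0$ to
$$y=-\rho v/(1+\tfrac12\|v\|^2),\quad v=\bar Ae_1,\qquad\text{for (I)},\tag{4.1}$$
$$y=e_1-\rho^2(1+\tfrac14{}^tyv)v,\quad v=\bar Ay,\qquad\text{for (II)}.\tag{4.2}$$

Let $\|A\|_*\le2\alpha$, where $\alpha$ is below a small constant. By contraction, (4.2) has a unique solution $y(A)$ near $e_1$. In both families $\eta^*=\eta_0+O(\alpha\rho)$, $\|w(\eta^*)\|\le2\rho$, and $H(\eta^*)=\operatorname{diag}(1,\dots,1,2)+O(\alpha)$. Thus $\|\eta_0-\eta^*\|\le\Delta$, and Assumptions 1–3 hold with
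$$I=[0,1],\qquad\gamma_0=1/20,\qquad K=2,\qquad\mu=1/4.\tag{4.3}$$

If also $\|A+B\|_*\le2\alpha$, then
$$\|y(A+B)-y(A)+\rho^2\bar By(A)\|\le C\alpha\rho^2\|\bar By(A)\|.\tag{4.4}$$
To see this, subtract the two equations (4.2). The increment of $v$ is $\bar By(A)+(\bar A+\bar B)(y(A+B)-y(A))$, and $({}^tyv)v$ has Lipschitz constant $O(\alpha)$ in the region concerned. For $\|A\|_*>2\alpha$ we put $y(A)=e_1$.

For a periodic matrix or vector function $B$ with Fourier coefficients $B_i$, define
$$|B|^2=\sum_{i\in\mathbf Z}4^{|i|}\|B_i\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $\mathscr H$ be the Hilbert space of real symmetric matrix functions with this norm. Schwarz's inequality gives $\|B\|_*\le2|B|$. For a real vector trigonometric polynomial $f$ and $y\in\mathbf R^\nu$, put $f\circ y=\frac12(f\,{}^ty+y\,{}^tf)$. Then
$$\langle f\circ y,B\rangle=\langle f,By\rangle,\qquad\tfrac12|f|^2\|y\|^2\le|f\circ y|^2\le|f|^2\|y\|^2.\tag{4.5}$$

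An evaluation of $X$ reveals one number of the form ${}^tuA(t)v$. Let $V_j\subset\mathscr H$ be the common kernel of the first $j$ of these functionals. It has codimension at most $j$, and it is determined by the first $j-1$ answers of a deterministic method. It is invariant under multiplication by real trigonometric polynomials. We write $P_V$ for the orthogonal projection on $V$.

**Lemma 3.** *Let $V=V_j$. Let $U\subset\mathbf R^\nu$ be a subspace such that $\|P_U\bar By\|\le\delta|B|$ for all $B\in V$. If $f$ has degree at most $m$ and values in $U$, then*
$$|P_V(f\circ y)|\le3\cdot4^m\delta|f|.$$

*Proof.* For $B\in V$, the functions $B\cos2\pi it$ and $B\sin2\pi it$ $(i\in\mathbf Z)$ belong to $V$ and have norm at most $2^{|i|}|B|$. Hence $\|P_UB_iy\|^2\le2\cdot4^{|i|}\delta^2|B|^2$. It follows that
$$\langle f,By\rangle^2\le2\delta^2|f|^2|B|^2\sum_{|i|\le m}16^{|i|}\le9\cdot16^m\delta^2|f|^2|B|^2 .$$
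Now use (4.5). $\square$

The next lemma produces the logarithm. Let $p$ be a positive integer, and put
$$R=8^p,\qquad\tau=\ell/(2R),\qquad\delta_s=2^{-1-s\tau}\quad(s=0,\dots,R).\tag{4.6}$$
Let $\mathscr E$ be the space of $\mathbf R^\nu$-valued trigonometric polynomials of degree at most $\ell/16$. Suppose that Euclidean norms $|\cdot|_0,\dots,|\cdot|_R$ are given on $\mathscr E$. For $s<s'$ take a basis $f_i$ orthogonal for both $|\cdot|_s$ and $|\cdot|_{s'}$, and put
$$g_i=\log\frac{|f_i|_s}{|f_i|_{s'}},\qquad\Psi_\lambda(s,s')=\sum_i\min\{1,g_i^+/\lambda\}.$$

For a subspace $Z$, let $\Lambda_Z(s,s')$ be the sum $\sum g_i^+$ formed for the restrictions of the two norms to $Z$. Then
$$\Psi_\lambda(s,s')=\min_Z\{\operatorname{codim}Z+\Lambda_Z(s,s')/\lambda\}.\tag{4.7}$$
Indeed, by interlacing, $\Lambda_Z$ is at least the sum of all $g_i^+$ except the $\operatorname{codim}Z$ largest. Equality in (4.7) is attained by the span of the $f_i$ with $g_i\le\lambda$.

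The number $\Lambda_Z(s,s')$ is also the maximum, over subspaces of $Z$, of the logarithm of the ratio of the two volume elements. So it increases with $Z$ and is subadditive along $s<s'<s''$. Intersecting the minimizing subspaces in (4.7), we obtain an inequality of Rotfel'd type:
$$\Psi_\lambda(s,s'')\le\Psi_\lambda(s,s')+\Psi_\lambda(s',s'').\tag{4.8}$$

**Lemma 4.** *Let $\tau\ge16$. Suppose that, for every $s$,*

(i) *$|f|_s\ge\delta_s|f|$ on $\mathscr E$;*

(ii) *there is a subspace $U_s\subset\mathbf R^\nu$ of codimension at most $\nu/4$ such that $|f|_s\le7\cdot4^m\delta_s|f|$ whenever $f\in\mathscr E$ has degree at most $m$ and values in $U_s$.*

*Then*
$$\sum_{s=0}^{R-1}\Psi_{\tau/2}(s,s+1)\ge p\nu\ell/64 .$$

*Proof.* Fix $s<s'$, and put $\lambda=(s'-s)\tau$, $m=\lfloor\lambda/8\rfloor$. The polynomials of degree at most $m$ with values in $U_s\cap U_{s'}$ form a space of dimension at least $(2m+1)\nu/2\ge\nu\lambda/16$.

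We claim that at least $\nu\lambda/16$ of the $g_i$ lie in $[\lambda/2,2\lambda]$. Otherwise this space contains a nonzero $f=f'+f''$, where $f'$ involves only basis vectors with $g_i<\lambda/2$, and $f''$ only those with $g_i>2\lambda$. By orthogonality, (i) and (ii),
$$|f'|\le\frac{2^{\lambda/2}|f|_{s'}}{\delta_s}\le7\cdot2^{-\lambda/4}|f|,\qquad|f''|\le\frac{2^{-2\lambda}|f|_s}{\delta_{s'}}\le7\cdot2^{-3\lambda/4}|f|.$$
Since $\lambda\ge16$, this gives $|f'|+|f''|<|f|$, a contradiction. The claim implies
$$\Psi_{4\lambda}(s,s')\le\Psi_{\lambda/2}(s,s')-\nu\lambda/32.\tag{4.9}$$

Divide $[0,R]$ into consecutive blocks $[s,s']$ of length $8^j$. Let $a_j$ be the sum of $\Psi_{\lambda/2}(s,s')$ over these blocks, where $\lambda=8^j\tau$. By (4.8) and (4.9),
$$a_{j+1}\le a_j-\nu R\tau/32=a_j-\nu\ell/64 .$$
Since $a_p\ge0$, the assertion follows. $\square$

We shall draw $A$ at random as $\sigma\sum\chi_iE_i$, where $E_i$ is an orthonormal basis of $\mathscr H$ and the $\chi_i$ are independent standard normal variables. The $i$-th Fourier coefficient of $A$ has expected operator norm $O(2^{-|i|}\sigma\sqrt\nu)$. Since $e^{\pi/10}<2$,
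$$\mathbf E\|A\|_*\le C\sigma\sqrt\nu.\tag{4.10}$$

We use two standard facts about Gaussian measures. Run a deterministic method up to a stopping time $j$. Conditionally on the answers, $A$ is a known element of $V_j^\perp$ plus a series of the above form over an orthonormal basis of $V_j$ (see [10]). Further, if $B\in V_j$ is determined by these answers, the Cameron–Martin formula gives, for measurable $F\ge0$,
$$\mathbf E\Bigl[F(A)\exp\Bigl(\frac{\langle A,B\rangle}{\sigma^2}-\frac{|B|^2}{2\sigma^2}\Bigr)\Bigr]=\mathbf EF(A+B).\tag{4.11}$$
Here $\langle A,B\rangle$ is the Gaussian linear functional associated with $B$.

**Theorem 3.** *For every $\Delta>0$ there are $c>0$ and $\ell_0$ with the following property. Let $n\ge2$, $r\ge1$ and $\ell\ge\max\{2r,\ell_0\}$. Suppose that a method with budget $T$ finds $\eta^*$ within $2^{-\ell}$, with probability at least $1/2$, for each problem satisfying Assumptions 1–3 with the constants (4.3). Then*
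$$T\ge c\,n\ell\,\log(2+\min\{n,\ell/r\}).$$

*Proof.* The proof has four stages. We always choose $\sigma$ so that $\|A\|_*\le\alpha$ with probability at least $9/10$. By Fubini's theorem we can then fix the random choices of the method so that, with probability at least $1/3$, this inequality holds and the output is correct. Thus the method may be taken to be deterministic.

*First stage.* We prove $T\ge cn\ell$ by means of family (I). Take $\alpha$ and $\sigma\sqrt\nu$ to be small constants. Put $m=\lfloor T/\nu\rfloor+1$ and $\delta=4^{-m}/5$.

At least $\nu/2$ singular values of the map $V_T\ni B\mapsto\bar Be_1$ exceed $\delta$. Otherwise Lemma 3 would give $|P_{V_T}(f\circ e_1)|\le\frac35|f|$ on a space of dimension greater than $T$. That space contains some $f\ne0$ with $f\circ e_1\in V_T$, contrary to (4.5).

Given the answers, $v=\bar Ae_1$ is therefore Gaussian, with standard deviation at least $\sigma\delta$ along $k\ge\nu/2$ principal axes. Multiplying the maximal density by the volume, we see that a ball of radius $\sigma\delta\sqrt k/10$ has probability at most $(\sqrt e/10)^k<1/3$. By (4.1), a correct output confines $v$ to a ball of radius $4\cdot2^{r-\ell}$. Hence $2^{r-\ell}\ge c4^{-m}$, and
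$$T\ge\nu\{(\ell-r)/2-C\}\ge\nu\ell/8$$
if $\ell_0$ is large.

This proves the theorem when $Q=\min\{n,\ell/r\}$ is below any fixed constant. From now on $Q$ is large.

*Second stage.* We use family (II). In (4.6) let $R$ be the largest power of 8 with $R^4\le Q$. Put
$$\alpha=R^{-2},\qquad\sigma=R^{-3}\nu^{-1/2},\qquad\beta=R^{-5},\qquad\nu_0=\lfloor\nu/4\rfloor,\qquad D=2p\nu\ell .$$
It suffices to derive a contradiction from $T\le p\nu\ell/100$. Note that then $T+\dim\mathscr E\le D$.

For each $s$ let $\tilde y_s$ be $y(A)$ plus an independent random vector with density
$$\phi_s(v)=\text{const.}\exp\{-2\nu\|v\|/(\alpha\delta_s)\}.$$
The norm of this vector has mean $\alpha\delta_s/2$ and variance $(\alpha\delta_s/2)^2/\nu$. Let $\Omega_s$ be the event
$$\|A\|_*\le\alpha,\qquad\|\tilde y_s-y(A)\|\le\alpha\delta_s .$$
By (4.10) and Chebyshev's inequality, all the $\Omega_s$ occur with probability at least $1-C/R-(R+1)/\nu$.

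Let $j_s$ be the largest $j\le T$ such that the map $V_j\ni B\mapsto\bar B\tilde y_s$ has $\nu_0$ singular values at least $\delta_s$. By (4.5), $j=0$ has this property when $\|\tilde y_s\|\ge3/4$. This holds on $\Omega_s$, and only such $\tilde y_s$ will be considered. For fixed $\tilde y_s$, the index $j_s$ is a stopping time, because the singular values decrease with $j$ and the first $j$ answers determine $V_{j+1}$. Write $P_s$ for the projection on $V_{j_s}$.

Let $\Xi_s$ be the set of pairs $(A,\tilde y_s)$ in $\Omega_s$ for which one of the following occurs.

(A) There is no subspace of $\mathscr E$ of codimension at most $16D/R^2$ on which
$$|P_s(f\circ y(A))|\ge\tfrac14\rho^2\beta\delta_s|f|.\tag{4.12}$$

(B) We have $j_s=T$, and the output is correct.

*Third stage.* We show that $\Xi_s$ has very small probability. We drop the index $s$ and put $V=V_{j_s}$.

Choose measurably the first $\nu_0$ singular values $\sigma_i$ and orthonormal singular vectors $B^{(i)}\in V$, $u_i\in\mathbf R^\nu$, so that $\bar B^{(i)}\tilde y=\sigma_iu_i$. Let $\xi$ be an independent uniform point of the unit sphere in $\mathbf R^{\nu_0}$, and put
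$$u=\sum\xi_iu_i,\qquad B=\beta\delta\sum\xi_iB^{(i)}/\sigma_i .$$
Then $|B|\le\beta$ and $\bar B\tilde y=\beta\delta u$. Replacing $A$ by $A\pm B$, with $\tilde y$ and $\xi$ fixed, leaves the first $j_s$ answers unchanged, and hence also $j_s$, $V$ and $B$. If $(A',\tilde y)\in\Omega$, then (4.4) gives
$$\|y(A'-B)-y(A')-\rho^2\beta\delta u\|\le C\alpha\rho^2\beta\delta.\tag{4.13}$$

The even moments of $\sqrt{\nu_0}\,\xi_1$ do not exceed those of a standard normal variable, so $\mathbf E\exp(\nu_0\xi_1^2/4)\le\sqrt2$. By convexity and Markov's inequality, a nonnegative quadratic form $q$ of trace at most $D'$ satisfies
$$\mathbf P_\xi\{q(u)>D'/R^2\}\le\sqrt2\exp\{-\nu_0/(4R^2)\}=:\pi_0.\tag{4.14}$$

We claim that, for every fixed $(A,\tilde y)$,
$$\mathbf P_\xi\{(A+B,\tilde y)\in\Xi\}\le2\pi_0.\tag{4.15}$$

Put $W=V^\perp+\{f\circ y(A):f\in\mathscr E\}$, so that $\dim W\le D$. Let $q(v)$ be the squared Hilbert–Schmidt norm of $\mathscr E\ni f\mapsto P_W(f\circ v)$. If $F_k$ is an orthonormal basis of $W$, then (4.5) gives
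$$\operatorname{tr}q=\sum_{k,i}|P_{\mathscr E}(F_ke_i)|^2\le\sum_k|F_k|^2\le D.$$

Suppose that $(A+B,\tilde y)\in\Omega$ and $q(u)\le D/R^2$. By (4.13), the vector $\zeta=y(A)-y(A+B)$ has length at least $\rho^2\beta\delta/2$, and $\zeta/\|\zeta\|$ is within $1/R$ of $u$. Hence $q(\zeta)\le4D\|\zeta\|^2/R^2$. Consequently $|P_W(f\circ\zeta)|\le\frac12\|\zeta\||f|$ on a subspace of codimension at most $16D/R^2$. On this subspace, by (4.5),
$$|P_V(f\circ y(A+B))|\ge\operatorname{dist}(f\circ\zeta,W)\ge\tfrac12\|\zeta\||f|.$$
This is (4.12) for $A+B$. By (4.14), alternative (A) contributes at most $\pi_0$ to (4.15).

Under alternative (B) the output does not depend on $\xi$. By (4.13), any two vectors $u$ which lead to (B) differ by at most
$$2C\alpha+\frac{2^{1-\ell}}{\rho^2\beta\delta}\le\frac12,$$
where we used $\ell\ge rR^4$. If $u^0$ is one such vector, apply (4.14) to the form $({}^tu^0u)^2$ with $D'=1$. This proves (4.15).

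We now transfer the estimate to $A$ itself. On $\Xi$, (4.13) gives $\|y(A-B)-y(A)\|\le2\beta\delta$, whence
$$\phi(\tilde y-y(A))\le e^{4\nu\beta/\alpha}\phi(\tilde y-y(A-B)).$$
Since $B$ is linear in $\xi$, Jensen's inequality gives
$$1\le e^{\beta^2/(2\sigma^2)}\,\mathbf E_\xi\exp\Bigl(\frac{\langle A,B\rangle}{\sigma^2}-\frac{|B|^2}{2\sigma^2}\Bigr).$$
Insert these two inequalities in
$$\mathbf P(\Xi)=\int\mathbf E_A[\phi(\tilde y-y(A))\,1_\Xi(A,\tilde y)]\,d\tilde y,$$
and apply (4.11) for fixed $\tilde y$ and $\xi$. Together with (4.15), this yields
$$\begin{aligned}\mathbf P(\Xi)&\le e^{4\nu\beta/\alpha+\beta^2/(2\sigma^2)}\int\mathbf E_A\mathbf E_\xi[\phi(\tilde y-y(A))\,1_\Xi(A+B,\tilde y)]\,d\tilde y\\&\le2\sqrt2\exp\Bigl(\frac{4\nu}{R^3}+\frac{\nu}{2R^4}-\frac{\nu_0}{4R^2}\Bigr).\end{aligned}$$
Since $\nu\ge R^4-1$, the sum of these bounds over $s=0,\dots,R$ tends to zero as $R\to\infty$.

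*Fourth stage.* For large $R$ there is therefore a realization in which the output is correct, all the $\Omega_s$ occur, and no $\Xi_s$ occurs. Fix it and put $y=y(A)$. For every $s$ we have $j_s<T$, and (4.12) holds on a subspace of codimension at most $16D/R^2$.

The singular values of $V_j\ni B\mapsto\bar Bv$ have Lipschitz constant 1 in $v$. Since $(1-2\alpha)\delta_s\ge\delta_{s+1}$, it follows that $j_s\le j_{s+1}$. By the maximality of $j_s$ and interlacing, the map $V_{j_s}\ni B\mapsto\bar By$ has at most $\nu_0$ singular values above $2\delta_s$. Lemma 3 now shows that the norms
$$|f|_s^2=|P_s(f\circ y)|^2+\delta_s^2|f|^2$$
satisfy the hypotheses of Lemma 4.

Let $Z_s$ consist of those $f$ in the subspace of (4.12) for which $P_s(f\circ y)\in V_{j_{s+1}}$. Its codimension is at most $16D/R^2+j_{s+1}-j_s$. On $Z_s$ we have $P_{s+1}(f\circ y)=P_s(f\circ y)$, so that
$$|f|_s\le5\rho^{-2}\beta^{-1}|f|_{s+1}\le2^{20rp}|f|_{s+1}.$$
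Use (4.7), together with $\dim\mathscr E\le\nu\ell$ and $\tau\ge rR^3/2$. We obtain
$$\sum_{s=0}^{R-1}\Psi_{\tau/2}(s,s+1)\le T+\frac{16D}R+\frac{40Rrp\nu\ell}\tau\le p\nu\ell\Bigl(\frac1{100}+\frac{32}R+\frac{80}{R^2}\Bigr).$$
For large $R$ this contradicts Lemma 4. $\square$

*Remark.* For fixed $n\ge2$ and $r$, and all large $\ell$, Theorems 2 and 3 show that the optimal cost is of order $n\log n$ evaluations per digit. We do not claim optimality for $\ell<2r$, and in particular not for problems known to have zero residual. Arithmetic operations are not counted in either theorem.

## §5. An Example with Large Residual

On $[0,1]$ consider
$$\frac{dy}{dt}=0,\qquad\frac{dz}{dt}=y^2,$$
with $L_1,L_2$ as in §4, $d_1=0$ and $d_2=(0,-2)$. Then
$$J=\tfrac12\{y^2+z^2+(z+y^2+2)^2\}.$$
The unique minimal point is $\eta^*=(0,-1)$, and there
$${}^tGG=\operatorname{diag}(1,2),\qquad H=\operatorname{diag}(3,2).$$
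The assumptions of [7] hold, and so do our Assumptions 1–3.

With a fixed $\varepsilon$, the iteration of [7] acts on the first component by
$$y\longmapsto-\frac{(2y+\varepsilon)(2-y^2-\varepsilon y)}{2+(2y+\varepsilon)^2}.$$
Its fixed point near zero is $-\varepsilon/3+O(\varepsilon^2)$, and the derivative there tends to $-2$ as $\varepsilon\to0$. For small $\varepsilon$, an orbit can therefore converge to this point only by landing on it. Since the map is rational and not constant, only countably many starting values of $y$ do so.

Thus Theorem 2 of [7] needs an additional hypothesis. The gap lies in the calculation after (2.26) of [7], where an integral depending on $t_j$ is treated as a common factor, so that $H(\eta^*)$ is identified with ${}^tGG$.

For the same example, Theorems 1 and 2 show that the cascade process converges R-quadratically to $(0,-1)$ from every sufficiently near starting point, and gives $\ell$ digits with $O(\ell)$ evaluations.

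## References

[1] Banks, H. T. and Groome, Jr., G. M., Convergence theorems for parameter estimation by quasilinearization, *J. Math. Anal. Appl.*, **42** (1973), 91–109.

[2] Brown, K. M. and Dennis, Jr., J. E., Derivative free analogues of the Levenberg–Marquardt and Gauss algorithms for nonlinear least squares approximation, *Numer. Math.*, **18** (1972), 289–297.

[3] Dennis, Jr., J. E. and Schnabel, R. B., *Numerical methods for unconstrained optimization and nonlinear equations*, Prentice-Hall, Englewood Cliffs, 1983.

[4] Fujii, M., Numerical solutions to problems of the least squares type for ordinary differential equations by the use of Chebyshev series, *Bull. Fukuoka Univ. Education*, **27**, Part III (1978), 15–26.

[5] Kacewicz, B., Complexity of nonlinear two-point boundary-value problems, *J. Complexity*, **18** (2002), 702–738.

[6] Kiełbasiński, A., Iterative refinement for linear systems in variable-precision arithmetic, *BIT*, **21** (1981), 97–103.

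[7] Mitsui, T., The initial-value adjusting method for problems of the least squares type of ordinary differential equations, *Publ. RIMS, Kyoto Univ.*, **16** (1980).

[8] Paing, A. and Jacot, A., Convex optimization is free when accuracy is expensive, arXiv:2609.35418 (2026).

[9] Pătraşcu, M. and Demaine, E. D., Logarithmic lower bounds in the cell-probe model, *SIAM J. Comput.*, **35** (2006), 932–963.

[10] Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H., *Information-based complexity*, Academic Press, New York, 1988.

[11] Urabe, M., On the Newton method to solve problems of the least squares type for ordinary differential equations, *Mem. Fac. Sci., Kyushu Univ.*, Ser. A, **29** (1975), 173–183.

[12] Weissmann, S., Wilson, A. and Zech, J., Multilevel optimization for inverse problems, arXiv:2204.13732 (2022).
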